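\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\Sc}{\mathrm{Sc}}
\newcommand{\ARML}{{\sf ARML}}

\begin{document}

\title{How Many Responses Does Covariate Selection Need?\\ Exact Limits on Balance and Precision\\ with Independent Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive randomization can use early responses to decide which of many covariates to balance. We determine what can be achieved when only the first $m$ of $n$ responses are available to the design. The treatment effect is constant, the covariates are independent with known continuous marginals, a fixed number of them are influential, their total number is polynomial in $n$, and $m$ is proportional to $\log n$. Each main effect and interaction of the outcome model receives an exponent, computed from mutual informations. When no exponent equals one, the smallest asymptotic variance of the difference in means, over designs with asymptotically equal arms and in the worst case over the positions of the influential covariates, is four times the sum of the error variance and the variances of the components whose exponent exceeds one. The same exponents give the best rates of sequential covariate balance. One biased-coin design, which balances a long list of candidate models and does not know the outcome model, attains these limits. In a Gaussian linear example it reaches optimal precision from responses that cannot be distinguished from noise. In an example with an interaction it reaches optimal precision while designs that select a set of covariates and treat them symmetrically do no better than complete randomization.
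\end{abstract}

\section{Introduction}

A clinical trial estimates its treatment effect more precisely when the arms are similar in the covariates that predict the outcome. Covariate-adaptive randomization (CAR) pursues this goal as patients arrive, by balancing strata and margins \citep{pocock1975,hu2012} or a general vector of features \citep{ma2024}. If the features span the outcome model and are well balanced, the unadjusted difference in means has asymptotic variance $4\sigma_\varepsilon^2$, where $\sigma_\varepsilon^2$ is the error variance. This is called optimal precision.

A trial with $n$ patients cannot balance arbitrarily many features. For two families of CAR procedures, \citet{tao2026} show that the advantage in the order of imbalance is lost once the number of features is of order $n$. \citet{cytrynbaum2026} proves lower bounds for designs that do not look at responses. He also constructs designs that handle, up to logarithms, $o(n)$ covariates in additive models and $o(\sqrt n)$ covariates in models with pairwise interactions.

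With more covariates than this, it is natural to learn from the responses of early patients. The matching and stratification methods of \citet{bai2022}, \citet{kapelner2023} and \citet{tabord2023} use responses in this way. Within CAR, \citet{zhang2022} select discrete covariates by the group Lasso. \citet{guo2024} propose {\sf ARCS}, which alternates Lasso selection with balancing of features of the selected covariates. In a sparse linear model with $p$ covariates, their analysis gives consistent selection once each arm has more than a constant multiple of $\log p$ responses. From this they derive imbalance $O_p(n^\epsilon)$ and optimal precision for a bounded number of influential covariates. Recently, \citet{zhangmaxin2026} obtained optimal precision from any prognostic score that is learned $L_2$-consistently in a first stage, and found the variance of their design when the score is inconsistent.

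These guarantees of optimal precision rest on consistent learning. Responses are often delayed or kept blinded, however, so one would like to know how many are really needed, and what the best design can do with fewer. To our knowledge, neither question has been answered.

In this article, we answer both for a sparse nonparametric model with a constant treatment effect, independent covariates with known continuous marginals, and a fixed number $s$ of influential covariates. Suppose that $p=n^{\alpha+o(1)}$ and that the design sees $m=(\kappa+o(1))\log n$ responses. For a subset $A$ of the influential covariates, let $I_A$ be its mutual information with the outcome within an arm, and put
\begin{equation}\label{eq:Delta}
F(A)=\alpha|A|-\kappa I_A,\qquad \Delta(B)=\min_{A\supseteq B}F(A)-\min_A F(A).
\end{equation}
Let $v_B$ be the variance of the main effect or interaction indexed by $B$. Provided that $\Delta(B)\ne1$ whenever $v_B>0$, the best asymptotic variance of the difference in means, with asymptotically equal arms and in the worst case over the positions of the influential covariates, is
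\begin{equation}\label{eq:V}
V=4\Big(\sigma_\varepsilon^2+\sum_{B:\,\Delta(B)>1}v_B\Big).
\end{equation}
The lower bound holds even for designs that know the outcome function and see all covariates in advance. The bound is attained by a sequential procedure, which we call \ARML{} (Adaptive Randomization with a Model List). It ranks small models and balances nearly $n$ of them at once. We also show that the best sequential imbalance of a polynomial feature of type $B$ has exponent $\min\{\Delta(B),1\}/2$.

The three conclusions of \citet{guo2024} therefore do not all require the same number of responses. Consistent selection and imbalance $O_p(n^\epsilon)$ need $\Delta(\{j\})=0$ for every influential $j$, while optimal precision in an additive model needs only $\Delta(\{j\})<1$. In between, a design can be fully efficient although it cannot identify a single influential covariate. We also give an interaction model in which selecting covariates first and forming their products afterwards loses the whole gain.

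Several tools come from earlier work. Mutual-information thresholds for exact support recovery are due to \citet{aksoylar2017} and \citet{scarlett2017a}. Lists of candidate variables appear in sure screening \citep{fan2008} and in group testing \citep{scarlett2017b}. Our bound on list sizes uses a truncated second moment, as in \citet{reeves2019}, after revealing the recoverable part of the model, as \citet{lee2025} do for planted subgraphs. Our coin is the self-balancing walk of \citet{alweiss2021}, which \citet{arbour2022} applied to experiments. The contribution here is the exact solution of the design problem. Its main step, Lemma~\ref{lem:diffuse}, shows that no choice of assignments can cancel any part of a component whose location is spread over many more than $n$ candidates.

Section~\ref{sec:frame} describes the model and the procedure. Section~\ref{sec:theory} states the results, Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

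\subsection{Notations}

We write $[s]=\{1,\dots,s\}$ and $\|\cdot\|_2$ for the Euclidean norm. Logarithms are natural. A subscript that is a set or a tuple of indices selects those coordinates. A square-integrable function on $[0,1]^B$ is \emph{pure} if it integrates to zero in each of its arguments. Limits are taken as $n\to\infty$.

\section{Framework}\label{sec:frame}

Patient $i\in[n]$ has covariates $X_i=(x_{i1},\dots,x_{ip})$ and assignment $T_i\in\{0,1\}$. The arm sizes are $n_1=\sum_iT_i$ and $n_0=n-n_1$. The response is
\begin{equation}\label{eq:model}
Y_i=\mu(1)T_i+\mu(0)(1-T_i)+U_i,\qquad U_i=g(X_{i,\theta})+\varepsilon_i,
\end{equation}
and the treatment effect is $\tau=\mu(1)-\mu(0)$. The unknown tuple $\theta=(\theta_1,\dots,\theta_s)$ of distinct elements of $[p]$ gives the positions of the influential covariates. For $B\subseteq[s]$, let $J_B=\{\theta_j:j\in B\}$, and let $J^*=J_{[s]}$. We take the covariates to be uniform on $[0,1]$. Any known continuous marginals can be reduced to this case by their distribution functions.

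We call the first $m$ patients the \emph{pilot} and write $\D=(X_i,U_i)_{i\le m}$.

\begin{definition}\label{def:design}
An \emph{$m$-response design} gives $(T_1,\dots,T_n)$ as a measurable function of $\D$, of $X_{m+1},\dots,X_n$, and of an independent randomization $\omega$. The function may depend on $g$, $\mu(0)$, $\mu(1)$ and the error law, but not on $\theta$. The design is \emph{sequential} if, for each $i\ge m$, the assignments $T_1,\dots,T_i$ do not depend on $X_{i+1},\dots,X_n$.
\end{definition}

Since $Y_i=\mu(T_i)+U_i$, every procedure that uses no responses other than $Y_1,\dots,Y_m$ is of this form. This includes {\sf ARCS} with any batch size and any selection method, if reselection stops after patient $m$.

Our procedure needs an upper bound $\bar s\ge s$ and a constant $\rho\in(1/2,1)$. Let $K$ be the largest power of two not exceeding $\log m$, and let $c=\log^4n$. Let $\psi_0=1,\psi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, which satisfy $|\psi_k|\le\sqrt{2k+1}$. For $S\subseteq[p]$, let $\phi_S(X_i)$ be the vector of all products $\prod_{j\in S}\psi_{k_j}(x_{ij})$ with $0\le k_j<K$. For the empty set, $\phi_\emptyset=1$. The steps of \ARML{} are as follows.

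\begin{itemize}
\item[(1)] Assign the pilot by independent fair coins. Put $\tilde x_{ij}=\lfloor Kx_{ij}\rfloor$. Let $\tilde Y_i$ be $\lfloor KY_i\rfloor$ truncated to $[-K^2,K^2]$, and put $O_i=(T_i,\tilde Y_i)$.

\item[(2)] For each $S\subseteq[p]$ with $|S|\le\bar s$, let $\hat I(S)$ be the mutual information of the empirical distribution of the pairs $(\tilde X_{i,S},O_i)$, $i\le m$. Put
\[
\Sc(S)=|S|\log p-m\hat I(S).
\]
Order the sets as $\hat S_1,\hat S_2,\dots$ by increasing score, breaking ties uniformly at random.

\item[(3)] Let $N$ be the smaller of $\lfloor n/\log^5n\rfloor$ and the number of sets. Define the features
\[
\phi(X_i)=\big(r^{-1/2}\phi_{\hat S_r}(X_i)\big)_{r\le N}.
\]

\item[(4)] For $i>m$, let $\Lambda_{i-1}=\sum_{m<l<i}(2T_l-1)\phi(X_l)$. Assign patient $i$ to treatment with probability
\[
\tfrac12\big\{1-c^{-1}\Lambda_{i-1}^\top\phi(X_i)\big\},\quad\text{truncated to }[1-\rho,\rho].
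\]
\end{itemize}

\begin{remark}
The procedure does not use $g$, $s$, the arm means or the error law. It evaluates $O(p^{\bar s})$ scores. The weights $r^{-1/2}$ balance the model of rank $r$ to within $\sqrt r$, up to logarithms. Relabeling the covariates does not change the procedure, so the laws of the ranks, imbalances and estimates below do not depend on $\theta$. The tuning constants are chosen for convenience in the proofs.
\end{remark}

\section{Theoretical results}\label{sec:theory}

\subsection{Limits on selection and balance}

For $A\subseteq[s]$, let $I_A$ be the mutual information between $X_{1,\theta_A}$ and $U_1$, with $I_\emptyset=0$.

\begin{assumption}\label{as}
Model \eqref{eq:model} holds with the following conditions.
\begin{itemize}
\item[(i)] The $x_{ij}$ are i.i.d.\ uniform on $[0,1]$. The $\varepsilon_i$ are i.i.d., independent of the covariates, with mean zero and variance $\sigma_\varepsilon^2\in(0,\infty)$.
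\item[(ii)] The quantities $s$, $\bar s$, $g$, $\mu(0)$, $\mu(1)$ and the error law are fixed. Moreover, $g\in L_2([0,1]^s)$, $\int g=0$ and $I_{[s]}<\infty$.
\item[(iii)] $\log p/\log n\to\alpha\in(0,\infty)$ and $m/\log n\to\kappa\in(0,\infty)$.
\end{itemize}
\end{assumption}

\begin{remark}
The information $I_{[s]}$ is finite whenever the errors have a bounded density. Condition (ii) allows linear, additive and interaction models, without smoothness. Independence of the covariates is a restriction that \citet{guo2024} do not impose. Under (iii), $m$ is of order $\log p$, which is the scale of their condition for consistent selection.
\end{remark}

Define $F$ and $\Delta$ by \eqref{eq:Delta}, with $A,B\subseteq[s]$. The first result shows that the pilot narrows $J_B$ down to about $n^{\Delta(B)}$ candidates and no fewer. Let $r_B=\min\{r:J_B\subseteq\hat S_r\}$.

\begin{proposition}[Length of the list]\label{prop:list}
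Suppose Assumption~\ref{as} holds. Let $B\subseteq[s]$ be nonempty and let $\eta>0$.
\begin{itemize}
\item[(a)] Under \ARML, $\p(r_B\le n^{\Delta(B)+\eta})\to1$.
\item[(b)] Let $\theta$ be uniformly distributed. Let $\mathcal L$ be a collection of at most $n^{\Delta(B)-\eta}$ subsets of $[p]$, each of size at most $\bar s$, computed from $\D$ and independent randomization. Then the probability that some member of $\mathcal L$ contains $J_B$ tends to zero.
\item[(c)] Let $\theta$ be uniformly distributed and suppose $F(A)>0$ for every nonempty $A$. Then the law of $\D$ is within total variation distance $o(1)$ of the law with the same marginals under which $U_1,\dots,U_m$ are independent of all the covariates.
\end{itemize}
\end{proposition}

We state lower bounds in terms of the truncated risk
\[
\mathcal R(W_n)=\lim_{M\to\infty}\liminf_{n\to\infty}\max_\theta\E_\theta\min\{W_n^2,M\}.
\]
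A bound $\mathcal R(W_n)\ge v$ implies $\liminf_n\max_\theta\E_\theta W_n^2\ge v$. It also implies that any limit law of $W_n$ that holds uniformly in $\theta$ has second moment at least $v$.

\begin{theorem}[Best rate of imbalance]\label{thm:balance}
Suppose Assumption~\ref{as} holds. Let $B\subseteq[s]$ be nonempty, let $f\ne0$ be a pure polynomial on $[0,1]^B$, and put
\[
D_n(f)=\sum_{i=1}^n(2T_i-1)f(X_{i,\theta_B}),\qquad\delta_B=\min\{\Delta(B),1\}.
\]
\begin{itemize}
\item[(a)] Under \ARML, $D_n(f)=O_p(n^{\delta_B/2+\eta})$ for every $\eta>0$.
\item[(b)] Under any sequential $m$-response design, $\mathcal R(n^{-\delta/2}D_n(f))\ge\int f^2$ for every $\delta\in(0,\delta_B)$.
\end{itemize}
\end{theorem}

The theorem covers the centered covariates and their centered squares and products, which are the features of {\sf ARCS-COV} apart from the constant. A sequential $m$-response design can make such an imbalance $O_p(n^\epsilon)$ for every $\epsilon>0$, uniformly in $\theta$, exactly when $\Delta(B)=0$.

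\subsection{Treatment Effect Estimation}

We consider the difference in means
\[
\hat\tau=\frac1{n_1}\sum_{i=1}^nT_iY_i-\frac1{n_0}\sum_{i=1}^n(1-T_i)Y_i,
\]
with $\hat\tau=0$ if an arm is empty. Let $g=\sum_{\emptyset\ne B\subseteq[s]}g_B$ be the functional analysis of variance of $g$, in which $g_B$ is a pure function of the arguments in $B$. Put $v_B=\int g_B^2$ and define $V$ by \eqref{eq:V}.

\begin{theorem}[Best precision]\label{thm:main}
Suppose Assumption~\ref{as} holds and $\Delta(B)\ne1$ for every $B$ with $v_B>0$.
\begin{itemize}
\item[(a)] Under \ARML, uniformly in $\theta$, we have $n_1-n_0=o_p(\sqrt n)$ and
\[
\sqrt n(\hat\tau-\tau)\stackrel d\to\mathcal N(0,V).
\]
\item[(b)] Under any $m$-response design, sequential or not, for which $n_1/n\to1/2$ in probability uniformly in $\theta$,
\[
\mathcal R\big(\sqrt n(\hat\tau-\tau)\big)\ge V.
\]
\end{itemize}
In particular, such a design can attain optimal precision uniformly in $\theta$ if and only if $\Delta(B)<1$ for every $B$ with $v_B>0$.
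\end{theorem}

Complete randomization has asymptotic variance $4(\sigma_\varepsilon^2+\sum_Bv_B)$. Thus the best design removes some components of $g$ entirely and gains nothing on the others.

\begin{remark}\label{rem:score}
Suppose $\Delta(B)>0$ whenever $v_B>0$, and let $\theta$ be uniform. Any score learned from $\D$ is then asymptotically uncorrelated with $g(X_\theta)$. Indeed, a score of unit norm has at most $1/\epsilon$ analysis-of-variance components of squared norm at least $\epsilon$, and Proposition~\ref{prop:list}(b) shows that with high probability none of them is indexed by such a $J_B$. Yet \ARML{} has optimal precision if all these exponents are below one. The $L_2$-consistency used by \citet{zhangmaxin2026} is therefore not necessary for optimal precision when $p$ grows.
\end{remark}

\section{Examples}\label{sec:ex}

The first example is a linear model. Let $\Phi$ be the standard normal distribution function.

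\begin{corollary}[Gaussian linear model]\label{cor:linear}
Under Assumption~\ref{as}, let $g(x)=\beta\sum_{j\le s}\Phi^{-1}(x_j)$ with $\beta\ne0$, let the errors be normal, and let $\alpha>1$. Put $R^2=s\beta^2/(s\beta^2+\sigma_\varepsilon^2)$ and
\[
\kappa_1=\min\Big\{\frac{2(\alpha-1)}{-\log(1-R^2/s)},\ \frac{2(s\alpha-1)}{-\log(1-R^2)}\Big\},\qquad
\kappa_2=\frac{2s\alpha}{-\log(1-R^2)}.
\]
Then $0<\kappa_1<\kappa_2$, and the following hold.
\begin{itemize}
\item[(a)] If $\kappa<\kappa_1$, then $V=4(\sigma_\varepsilon^2+s\beta^2)$, the variance under complete randomization.
\item[(b)] If $\kappa>\kappa_1$, then $V=4\sigma_\varepsilon^2$.
\item[(c)] If $\kappa<\kappa_2$, then the pilot is asymptotically indistinguishable from noise, in the sense of Proposition~\ref{prop:list}(c).
\end{itemize}
\end{corollary}

The constant $\kappa_2$ is the known threshold for consistent selection \citep{aksoylar2017,scarlett2017a}. For $\kappa_1<\kappa<\kappa_2$, the pilot cannot reveal that any covariate matters, and it still suffices for optimal precision. With $s=3$, $R^2=1/2$ and $\alpha=1.2$, we have $\kappa_1\approx2.2$ and $\kappa_2\approx10.4$. The ratio $\kappa_1/\kappa_2$ tends to zero as $\alpha\downarrow1$.

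The second example concerns the order of the two operations in {\sf ARCS}, which selects covariates and then builds features from them. \citet{guo2024} suggest selecting the features directly as a topic for further research. We show that this can change the limiting variance.

Call an $m$-response design \emph{set-based} if it has the following form. It assigns the pilot and computes a set $\hat J\subseteq[p]$, using only $\D$ and randomization. Given this first stage, the conditional law of the remaining assignments depends on $(X_i)_{i>m}$ only through the columns in $\hat J$, and it is unchanged when those columns are permuted. An example is {\sf ARCS-COV} on the original or the dichotomized covariates, with one selection step of any kind and with the imbalance counted from patient $m+1$.

\begin{corollary}[Selecting covariates is not enough]\label{cor:set}
Under Assumption~\ref{as}, let $s=2$, let $g(x)=\beta\operatorname{sgn}(x_1-\frac12)\operatorname{sgn}(x_2-\frac12)$ with $\beta\ne0$, and let $\alpha\ge1$. Suppose that $\delta=2\alpha-\kappa I_{\{1,2\}}$ lies in $(1/2,1)$. Then \ARML{} has asymptotic variance $4\sigma_\varepsilon^2$. In contrast, every set-based design with $n_1/n\to1/2$ in probability, uniformly in $\theta$, satisfies
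\[
\mathcal R\big(\sqrt n(\hat\tau-\tau)\big)\ge4(\sigma_\varepsilon^2+\beta^2).
\]
\end{corollary}

Here the pilot leaves about $n^\delta$ candidate pairs, which a trial of size $n$ can balance. These pairs involve about $n^\delta$ covariates, and the $n^{2\delta}$ products of those covariates are too many.

\section{Conclusion}\label{sec:conc}

For independent covariates and a fixed sparse outcome model, we have found the best imbalance exponents and, away from critical cases, the best variance that a logarithmic number of responses can provide. A design does not need to identify the influential covariates. It needs to place each component of the outcome model on a list that is somewhat shorter than the number of patients.

The lower bound on variance concerns the difference in means. An adjustment at the analysis stage can use all $n$ responses and is not subject to it. The results are asymptotic, and we make no claim about the finite-sample performance of \ARML. The variance in the critical case $\Delta(B)=1$ remains open, as do correlated covariates and a growing number of influential covariates. It would also be useful to know when the search over $O(p^{\bar s})$ models can be avoided.

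\appendix
\section{Proof of the Main Results}

Throughout, Assumption~\ref{as} holds and $n$ is sufficiently large.

\subsection{Proof of Proposition~\ref{prop:list}: the length of the list}

\begin{proof}[Proof of part (a)]
\textbf{Step 1: scores of the influential sets.} For $|S|\le\bar s$, the pair $(\tilde X_{i,S},O_i)$ takes at most $d=2K^{\bar s}(2K^2+1)$ values. Since $d$ is bounded by a power of $\log m$, we have $(m+1)^d=n^{o(1)}$.

The empirical distribution of this pair is within expected $L_1$ distance $\sqrt{d/m}$ of the true one. Two distributions on $d$ points at $L_1$ distance $\epsilon\le1/2$ have entropies that differ by at most $\epsilon\log(d/\epsilon)$ \citep[Theorem 17.3.3]{cover2006}. Hence $\hat I(J_A)$ differs from the mutual information of the quantized variables by $o_p(1)$.

The quantizing partitions refine as $K$ grows and generate the Borel sets. The quantized information therefore converges to the information between $X_{1,\theta_A}$ and $(T_1,Y_1)$ \citep{gray2011}. This equals $I_A$, because $(T_1,Y_1)$ and $(T_1,U_1)$ determine each other and $T_1$ is independent of $(X_1,U_1)$. Thus
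\begin{equation}\label{eq:score}
\Sc(J_A)/\log n\to F(A)\quad\text{in probability, for every }A\subseteq[s].
\end{equation}

\textbf{Step 2: counting the competitors.} Condition on $(X_{i,\theta},T_i,Y_i)_{i\le m}$. Write a candidate as $S=J_A\cup C$ with $C\cap J^*=\emptyset$. With $\hat H$ denoting empirical conditional entropy, the chain rule gives
\[
\hat I(S)-\hat I(J_A)\le|C|\log K-\hat H(\tilde X_C\mid\tilde X_{J_A},O).
\]
The array $(\tilde X_{i,C})_{i\le m}$ is uniform on $K^{m|C|}$ values. There are at most $(m+1)^d$ possible joint empirical distributions. Each is produced by at most $\exp\{m\hat H(\tilde X_C\mid\tilde X_{J_A},O)\}$ arrays, by the multinomial bound applied within each value of $(\tilde X_{J_A},O)$. Consequently, for all real $x$,
\[
\p\big(m\{\hat I(S)-\hat I(J_A)\}\ge x\big)\le(m+1)^de^{-x}.
\]
There are at most $p^l$ sets $C$ of size $l$. So the conditional expected number of sets with $\Sc(S)\le y$ is at most
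\[
\sum_A\sum_{l=0}^{\bar s}p^l(m+1)^d\,e^{y-\Sc(J_A)-l\log p}=(\bar s+1)(m+1)^d\sum_Ae^{y-\Sc(J_A)}.
\]
Let $A'$ minimize $F$ over the supersets of $B$, and take $y=\Sc(J_{A'})$. The number of sets counted is then at least $r_B$. By \eqref{eq:score}, the bound is $n^{\Delta(B)+o_p(1)}$. Markov's inequality gives (a).
\end{proof}

\begin{proof}[Proof of parts (b) and (c)]
\textbf{Step 1: change of measure.} Let $A^*$ minimize $F$. Condition on $\theta_{A^*}$ and on the randomization, so that $\theta$ is uniform on the set $\Theta_0$ of completions of $\theta_{A^*}$. Let $\Q$ be the law of $\D$ under which $(X_{i,\theta_{A^*}},U_i)_{i\le m}$ has its true law and all other covariates are independent uniforms, independent of these.

Let $\ell_A$ be the density of $(X_{1,\theta_A},U_1)$ with respect to the product of its two marginals. Since $I_A\le I_{[s]}<\infty$, this density exists and $\log\ell_A$ is integrable with mean $I_A$. For $A\supseteq A^*$, put
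\[
L_{\theta,A}=\prod_{i\le m}\frac{\ell_A(X_{i,\theta_A},U_i)}{\ell_{A^*}(X_{i,\theta_{A^*}},U_i)}.
\]
Then $L_\theta=L_{\theta,[s]}$ is the density of the law of $\D$ under $\theta$ with respect to $\Q$. Integrating the columns $\theta_j$, $j\notin A$, out of $L_\theta$ gives $L_{\theta,A}$. By the law of large numbers, the event
\[
G_\theta=\big\{L_{\theta,A}\le n^{\kappa(I_A-I_{A^*})+\eta/2}\text{ for all }A\supseteq A^*\big\}
\]
satisfies $\p_\theta(G_\theta)\to1$, uniformly in $\theta$.

\textbf{Step 2: the second moment.} For $\theta,\theta'\in\Theta_0$, let $A\supseteq A^*$ be the set of $j$ such that $\theta_j$ occurs in $\theta'$. In $G_\theta$, keep only the constraint indexed by $A$. Neither that constraint nor $L_{\theta'}$ involves the columns $\theta_j$, $j\notin A$. Integrating these columns out gives
\begin{equation}\label{eq:second}
\E_\Q\big[L_\theta\one_{G_\theta}L_{\theta'}\big]\le n^{\kappa(I_A-I_{A^*})+\eta/2}\,\E_\Q L_{\theta'}=n^{\kappa(I_A-I_{A^*})+\eta/2}.
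\end{equation}
For independent uniform $\theta,\theta'\in\Theta_0$, a given $A$ occurs with probability $O(p^{-(|A|-|A^*|)})$. Such pairs therefore contribute at most $n^{F(A^*)-F(A)+\eta/2+o(1)}$ to the average of the left side of \eqref{eq:second}.

For a tuple $t$, put $\bar L_t=|\Theta_0|^{-1}\sum_{\theta\in\Theta_0:\,\theta_B=t}L_\theta\one_{G_\theta}$. If $\theta_B=\theta'_B$, then $A\supseteq B$. Hence
\[
\E_\Q\sum_t\bar L_t^2\le n^{-\Delta(B)+\eta/2+o(1)}.
\]
Let $\mathcal L'$ be the set of $|B|$-tuples drawn from a single member of $\mathcal L$, so that $|\mathcal L'|\le\bar s^{\,s}n^{\Delta(B)-\eta}$. By the Cauchy--Schwarz inequality,
\[
\p(\theta_B\in\mathcal L')\le o(1)+\E_\Q\sum_{t\in\mathcal L'}\bar L_t
\le o(1)+\Big(\bar s^{\,s}n^{\Delta(B)-\eta}\,\E_\Q\sum_t\bar L_t^2\Big)^{1/2}\to0.
\]
This proves (b).

\textbf{Step 3: part (c).} Here $A^*=\emptyset$ and $\Q$ is the stated law. Choose $\eta<\min_{A\ne\emptyset}F(A)$, and let $\bar L$ be the average of $L_\theta\one_{G_\theta}$ over $\theta$. For pairs with $A=\emptyset$, we have $\E_\Q[L_\theta L_{\theta'}]=1$. By Step 2, the other pairs contribute $o(1)$ to $\E_\Q\bar L^2$. Since $\E_\Q\bar L\to1$, it follows that $\bar L\to1$ in $L_2(\Q)$. The density of the law of $\D$ differs from $\bar L$ by $o(1)$ in $L_1(\Q)$, which proves (c).
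\end{proof}

\subsection{Proof of Theorems~\ref{thm:balance}(a) and \ref{thm:main}(a): the performance of \ARML}

Condition on the pilot and the ranking, and write $\phi_i=\phi(X_i)$. Since $\sum_{k<K}\psi_k^2\le K^2$,
\[
\|\phi_i\|_2^2\le K^{2\bar s}(1+\log n)\le\log^2n.
\]
We compare step (4) with a process whose drift is exactly linear. Start from $\tilde\Lambda_m=0$. For $i>m$, put $b_i=-\tilde\Lambda_{i-1}^\top\phi_i/c$. If $|b_i|\le2\rho-1$, let $\xi_i$ be a random sign with conditional mean $b_i$. Otherwise let $\xi_i=b_i$. Set $\tilde\Lambda_i=\tilde\Lambda_{i-1}+\xi_i\phi_i$. When the two processes use the same random numbers, $\xi_i=2T_i-1$ for all $i>m$ on the event that $\max_i|b_i|\le2\rho-1$.

\begin{lemma}\label{lem:walk}
The following hold uniformly in the pilot and the ranking.
\begin{itemize}
\item[(a)] With probability tending to one, $\xi_i=2T_i-1$ for all $i>m$. Also, $\E(\xi_i^2\mid X_{m+1},\dots,X_n)\le2$.
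\item[(b)] If $f$ is in the span of the entries of $\phi_{\hat S_r}$ with $r\le N$, then $\E\{\sum_{i>m}\xi_if(X_i)\}^2\le cr\int f^2$.
\item[(c)] If $f\in L_2([0,1]^p)$ is orthogonal to all entries of $\phi$, then the $\xi_if(X_i)$ are martingale differences and $\E\{\sum_{i>m}\xi_if(X_i)\}^2\le2n\int f^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition also on all covariates. We show by induction that
\begin{equation}\label{eq:subg}
\E\exp(u^\top\tilde\Lambda_i)\le\exp(c\|u\|_2^2/2)\quad\text{for all }u.
\end{equation}
We have $\tilde\Lambda_i=\tilde\Lambda_{i-1}-\phi_i\phi_i^\top\tilde\Lambda_{i-1}/c+(\xi_i-b_i)\phi_i$. Given the past, $\xi_i-b_i$ is centered and lies in an interval of length two. Hoeffding's lemma and the induction hypothesis bound the logarithm of the left side of \eqref{eq:subg} by
\[
\frac c2\big\|u-\phi_i\phi_i^\top u/c\big\|_2^2+\frac12(u^\top\phi_i)^2
=\frac c2\|u\|_2^2-\frac12\Big(1-\frac{\|\phi_i\|_2^2}c\Big)(u^\top\phi_i)^2\le\frac c2\|u\|_2^2.
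\]
This proves \eqref{eq:subg}.

Thus $b_i$ is sub-Gaussian with variance proxy $\|\phi_i\|_2^2/c\le\log^{-2}n$. A union bound and the inequality $\xi_i^2\le1+b_i^2$ give (a). Part (b) follows from $\E(u^\top\tilde\Lambda_n)^2\le c\|u\|_2^2$, because the entries of $\phi_{\hat S_r}$ are orthonormal and have weight $r^{-1/2}$.

For (c), drop the conditioning on the covariates. Given the first $i-1$ patients, the mean of $\xi_if(X_i)$ is $-c^{-1}\tilde\Lambda_{i-1}^\top\int\phi f=0$. The variance bound follows from (a).
\end{proof}

The Legendre expansion of a pure function of the covariates in $J_B$ contains only products that involve every index of $J_B$. Such a function is therefore orthogonal to $\phi$ when $r_B>N$.

\begin{proof}[Proof of Theorem~\ref{thm:balance}(a)]
The pilot contributes $O(m)$ to $D_n(f)$, and the degree of $f$ is eventually less than $K$. If $r_B\le N$, Lemma~\ref{lem:walk}(a),(b) show that the other patients contribute $O_p(\sqrt{cr_B})$, where $cr_B\le n$. If $r_B>N$, they contribute $O_p(\sqrt n)$ by Lemma~\ref{lem:walk}(c). This settles the case $\Delta(B)\ge1$. If $\Delta(B)<1$, Proposition~\ref{prop:list}(a) gives $r_B\le\min\{N,n^{\Delta(B)+\eta}\}$ with probability tending to one.
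\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Proposition~\ref{prop:list} and symmetry, with probability tending to one we have $r_B\le N$ for all $B$ with $\Delta(B)<1$, and $r_B>N$ for all $B$ with $\Delta(B)>1$. Fix a pilot and a ranking in this event.

Suppose $\Delta(B)<1$. Let $g_B^K$ be the projection of $g_B$ on the polynomials of degree less than $K$ in each argument. By Lemma~\ref{lem:walk}(b), the imbalance of $g_B^K$ has second moment at most $cNv_B=o(n)$. The remainder $g_B-g_B^K$ is orthogonal to $\phi$, and its $L_2$ norm tends to zero. By Lemma~\ref{lem:walk}(c), its imbalance is $o_p(\sqrt n)$.

Put $h=\sum_{B:\Delta(B)>1}g_B$, which is orthogonal to $\phi$. Then
\[
d_i=n^{-1/2}\xi_i\{h(X_{i,\theta})+\varepsilon_i\},\qquad m<i\le n,
\]
are martingale differences. With probability tending to one, all $\xi_i^2$ equal one. Hence $\sum d_i^2\to V/4$ and $\max|d_i|\to0$ in probability. Also $\E\max d_i^2\le\sum\E d_i^2\le V/2$. These three conditions imply $\sum d_i\stackrel d\to\mathcal N(0,V/4)$, by the central limit theorem of \citet{mcleish1974}. The pilot contributes $O_p(m)$ to $\sum_{i\le n}(2T_i-1)U_i$, so
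\[
n^{-1/2}\sum_{i=1}^n(2T_i-1)U_i\stackrel d\to\mathcal N(0,V/4).
\]

The constant function is an entry of $\phi_{\hat S_1}$, so $n_1-n_0=O_p(m+\sqrt c)$. When both arms are nonempty,
\[
\hat\tau-\tau=\frac n{2n_0n_1}\sum_{i=1}^n(2T_i-1)U_i-\frac{n_1-n_0}{2n_0n_1}\sum_{i=1}^nU_i.
\]
The second term is $o_p(n^{-1/2})$, and the result follows.
\end{proof}

\subsection{A diffuse component cannot be balanced}

In the next lemma, $\Pi$ will be a posterior law of $\theta$, and $H_i(\theta)$ will be the contribution of patient $i$ if the positions are $\theta$. All objects may vary with $k$, except the law of $H^0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Pi)$.

\begin{lemma}\label{lem:diffuse}
Let $\Pi$ be a probability on a finite set $\Theta$, and let $k\to\infty$. Let $H_1,\dots,H_k$ be i.i.d.\ random functions on $\Theta$. Suppose that each $H_1(\theta)$ has the law of a fixed variable $H^0$ with $\E(H^0)^2=v<\infty$, and that
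\begin{equation}\label{eq:diffuse}
\E\langle u,H_1\rangle^2\le\lambda\|u\|^2\quad\text{for all real }u,\qquad k\lambda\to0.
\end{equation}
For $w\in[-1,1]^k$, put $Z_w=k^{-1/2}\sum_iw_iH_i$.

Let $\hat w\in[-1,1]^k$ be a random vector with $\min_i|\hat w_i|\to1$ in probability, and let $a$ be a random real function on $\Theta$. Both may depend on the $H_i$ in any way. Suppose that for each real $t$ there is a nonrandom family of at most $e^k$ functions of modulus one, such that $e^{\mathrm ita}$ is always within uniform distance $o(1)$ of a member.

Draw $\theta\sim\Pi$ independently of all these objects. If $a(\theta)+Z_{\hat w}(\theta)$ converges in distribution, then its limit has second moment at least $v$.
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_k$ be independent fair signs. For $S\subseteq[k]$ and a nonrandom set $\mathcal U$ of real functions of norm at most $r$, we have
\begin{equation}\label{eq:sym}
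\E\sup_{u\in\mathcal U}\sum_{i\in S}|\langle u,H_i\rangle|\le kr\sqrt\lambda+4\,\E\sup_{u\in\mathcal U}\Big|\Big\langle u,\sum_{i\in S}e_iH_i\Big\rangle\Big|.
\end{equation}
Indeed, each summand has mean at most $r\sqrt\lambda$. Symmetrizing the centered sum costs a factor two. Removing the inner absolute values by the contraction inequality costs another factor two \citep[Lemma 6.3 and Theorem 4.12]{ledoux1991}.

\textbf{Step 1: the norm of $Z_w$.} Taking $\mathcal U$ to be the unit ball in \eqref{eq:sym} gives, for every $S$,
\[
\E\sup_w\Big\|\sum_{i\in S}w_iH_i\Big\|\le k\sqrt\lambda+4\sqrt{kv}.
\]
Now fix $S$, condition on $(H_j)_{j\notin S}$, and apply \eqref{eq:sym} to the set of all sums $\sum_{j\notin S}w_jH_j$ with $|w_j|\le1$. For $j\notin S$, condition \eqref{eq:diffuse} gives $\E\langle H_j,\sum_{i\in S}e_iH_i\rangle^2\le\lambda kv$. Therefore
\[
\E\sup_w\Big|\sum_{i\in S,\,j\notin S}w_iw_j\langle H_i,H_j\rangle\Big|\le k\sqrt\lambda\big(k\sqrt\lambda+4\sqrt{kv}\big)+4k\sqrt{k\lambda v}=o(k).
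\]
The sum over all pairs $i\ne j$ is four times the average of this bipartite sum over $S\subseteq[k]$. Hence
\begin{equation}\label{eq:norm}
\E\sup_w\Big|\|Z_w\|^2-\frac1k\sum_iw_i^2\|H_i\|^2\Big|\to0.
\end{equation}
The $L_1$ law of large numbers for $(H^0)^2$, averaged over $\Pi$, gives $k^{-1}\sum_i\|H_i\|^2\to v$ in $L_1$. Since $\min_i|\hat w_i|\to1$, we obtain
\begin{equation}\label{eq:L1}
\|Z_{\hat w}\|^2\to v\quad\text{in }L_1.
\end{equation}

\textbf{Step 2: uniform integrability.} Apply \eqref{eq:sym} to the functions of norm at most one whose support has $\Pi$-measure at most $\epsilon$. If $\Pi(C)\le\epsilon$, then $\|\one_Cz\|\le\epsilon^{1/4}+\|z\one\{|z|>\epsilon^{-1/4}\}\|$ for every function $z$. Thus
\[
\E\sup_w\sup_{C:\,\Pi(C)\le\epsilon}\|\one_CZ_w\|\le\sqrt{k\lambda}+4\epsilon^{1/4}+4\big(\E\zeta_k^2\one\{|\zeta_k|>\epsilon^{-1/4}\}\big)^{1/2},
\]
where $\zeta_k$ is $k^{-1/2}$ times a sum of $k$ independent copies of $H^0$ with random signs. The variables $\zeta_k^2$ are uniformly integrable, by the central limit theorem and the identity $\E\zeta_k^2=v$. So the right side tends to zero as $k\to\infty$ and then $\epsilon\to0$.

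Take $C=\{|Z_{\hat w}|>M\}$. By \eqref{eq:L1}, $\Pi(C)\le(v+1)/M^2$ with probability tending to one. Moreover,
\[
\|\one_CZ_{\hat w}\|^2\le\min\{\|\one_CZ_{\hat w}\|^2,v\}+\big|\|Z_{\hat w}\|^2-v\big|.
\]
Taking expectations, we conclude that
\begin{equation}\label{eq:UI}
\lim_{M\to\infty}\limsup_{k\to\infty}\E\big[Z_{\hat w}(\theta)^2\one\{|Z_{\hat w}(\theta)|>M\}\big]=0.
\end{equation}

\textbf{Step 3: orthogonality to functions of $a$.} Fix $t$, and let $\mathcal U$ consist of the real and imaginary parts of the members of the given family. For $u\in\mathcal U$ and $\epsilon>0$, let
\[
S_u=\{i:|\langle u,H_i\rangle|>\epsilon/\sqrt k\}.
\]
The indices belong to $S_u$ independently, each with probability at most $k\lambda/\epsilon^2$. Therefore
\[
\p\Big(\max_{u\in\mathcal U}|S_u|\ge\epsilon k\Big)\le2e^k\,2^k\,(k\lambda/\epsilon^2)^{\epsilon k}\to0.
\]
Splitting the sum at $S_u$ gives $|\langle u,Z_w\rangle|\le\epsilon+\|Z_{w\one_{S_u}}\|$. Outside the event above, \eqref{eq:norm} gives, uniformly in $u$ and $w$,
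\[
\|Z_{w\one_{S_u}}\|^2\le\sqrt\epsilon+\frac1k\sum_i\big\|H_i\one\{H_i^2>\epsilon^{-1/2}\}\big\|^2+o_p(1).
\]
The middle term has mean $\E(H^0)^2\one\{(H^0)^2>\epsilon^{-1/2}\}$, which tends to zero with $\epsilon$. Hence $\sup_{u,w}|\langle u,Z_w\rangle|\to0$ in probability. Together with \eqref{eq:L1} and the approximation of $e^{\mathrm ita}$, this gives
\begin{equation}\label{eq:orth}
\E\big[e^{\mathrm ita(\theta)}Z_{\hat w}(\theta)\big]\to0.
\end{equation}

\textbf{Step 4: the limit.} Both $Z_{\hat w}(\theta)$ and $a(\theta)+Z_{\hat w}(\theta)$ are tight. So $(a(\theta),Z_{\hat w}(\theta))$ converges in distribution along a subsequence, to $(a_\infty,Z_\infty)$ say. By \eqref{eq:L1} and \eqref{eq:UI}, $\E Z_\infty^2=v$. By \eqref{eq:orth}, $\E[e^{\mathrm ita_\infty}Z_\infty]=0$ for every $t$. Uniqueness of Fourier transforms gives $\E(Z_\infty\mid a_\infty)=0$. Conditioning on $a_\infty$ yields $\E(a_\infty+Z_\infty)^2=\E a_\infty^2+v\ge v$.
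\end{proof}

\subsection{Proof of Theorems~\ref{thm:balance}(b) and \ref{thm:main}(b): the lower bounds}

Give $\theta$ the uniform prior, and let $\Pi_0$ be its posterior given $\D$. Given $\D$, the tuple $\theta$ is independent of $\omega$ and of $(X_i,\varepsilon_i)_{i>m}$.

\begin{lemma}\label{lem:post}
For each $\eta>0$ there is a probability $\Pi$, depending only on $\D$, whose total variation distance from $\Pi_0$ is $o_p(1)$. With probability tending to one, it has the following properties for every nonempty $B$.
\begin{itemize}
\item[(a)] On the support of $\Pi$, the tuple $\theta_B$ takes at most $s!\,n^{\Delta(B)+\eta}$ values.
\item[(b)] Let $f$ be pure on $[0,1]^B$, and let $H(\theta)=f(X_{\theta_B})$ for a new covariate vector $X$. Then $\E_X\langle u,H\rangle^2\le2n^{-\Delta(B)+\eta}\|u\|^2\int f^2$ for all $u$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q_B(t)$ be the posterior probability that $J_B$ equals the set $t$. At most $n^{\Delta(B)-\eta}$ sets have $q_B(t)>n^{-\Delta(B)+\eta}$. By Proposition~\ref{prop:list}(b), the true $J_B$ is among them with probability $o(1)$.

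Steps (1) and (2) of \ARML{} can be simulated from $\D$ and independent randomization. By Proposition~\ref{prop:list}(a), this produces at most $2^{\bar s}n^{\Delta(B)+\eta/2}$ sets that include $J_B$ with probability $1-o(1)$. Those among them with $q_B(t)<n^{-\Delta(B)-\eta}$ have total posterior mass at most $2^{\bar s}n^{-\eta/2}$. Hence the set of $\theta$ satisfying
\[
n^{-\Delta(B)-\eta}\le q_B(J_B)\le n^{-\Delta(B)+\eta}\quad\text{for all nonempty }B
\]
has posterior mass $1-o_p(1)$. When this mass is at least $1/2$, let $\Pi$ be $\Pi_0$ conditioned on the set. Otherwise let $\Pi=\Pi_0$. The lower inequality gives (a).

For (b), group the terms of $\langle u,H\rangle$ by the value $t$ of $J_B$. Since $f$ is pure, different groups are orthogonal as functions of $X$. The triangle and Cauchy--Schwarz inequalities give, for any probability $\Pi$,
\begin{equation}\label{eq:atom}
\E_X\langle u,H\rangle^2\le\Big(\int f^2\Big)\sum_t\Big(\sum_{\theta:\,J_B=t}\Pi(\theta)|u(\theta)|\Big)^2
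\le\Big(\int f^2\Big)\|u\|^2\max_t\Pi(J_B=t).
\end{equation}
For our $\Pi$, the maximum is at most $2n^{-\Delta(B)+\eta}$.
\end{proof}

We use the following reduction to apply Lemma~\ref{lem:diffuse} with a nonrandom $\Pi$. Suppose $\mathcal R(W_n)<v$. Then there are $\epsilon>0$, a subsequence and $M_n\to\infty$ such that $\E\min\{W_n^2,M_n\}\le v-2\epsilon$ under the uniform prior. Let $\mathcal C_n$ be a conditioning variable, and let $\mathcal E_n$ be a set of its values with probability tending to one. For large $n$, some value in $\mathcal E_n$ has conditional expectation at most $v-\epsilon$.

Under these conditional laws, $W_n$ is tight and has a subsequential limit with second moment at most $v-\epsilon$. Changing the laws by $o(1)$ in total variation does not affect this limit. To prove $\mathcal R(W_n)\ge v$, it therefore suffices to show that every limit obtained in this way has second moment at least $v$.

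\begin{proof}[Proof of Theorem~\ref{thm:balance}(b)]
Put $k=\lfloor n^\delta\rfloor$ and choose $\eta<\Delta(B)-\delta$. In the reduction, take $\mathcal C_n=(\D,X_{m+1},\dots,X_{n-k},\omega)$, and replace $\Pi_0$ by the law $\Pi$ of Lemma~\ref{lem:post}. Since the design is sequential,
\[
a(\theta)=k^{-1/2}\sum_{i\le n-k}(2T_i-1)f(X_{i,\theta_B})
\]
is now a nonrandom function. For the last $k$ patients, put $H_i(\theta)=f(X_{i,\theta_B})$ and $\hat w_i=2T_i-1$. Lemma~\ref{lem:post}(b) gives \eqref{eq:diffuse}. Since $k^{-1/2}D_n(f)=a(\theta)+Z_{\hat w}(\theta)$, Lemma~\ref{lem:diffuse} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\textbf{Step 1: conditioning.} Choose $\eta>0$ with $|\Delta(B)-1|>2\eta$ whenever $v_B>0$. In the reduction, take $\mathcal C_n=\D$. Choose $\mathcal E_n$ so that, along any sequence of values in it, the conclusions of Lemma~\ref{lem:post} hold and $n_1/n\to1/2$ in conditional probability. Replace $\Pi_0$ by $\Pi$. This does not change the law of the assignments, which are independent of $\theta$ given $\D$.

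Put $k=n-m$ and
\[
\hat w_i=\min(n_0,n_1)\Big(\frac{T_i}{n_1}-\frac{1-T_i}{n_0}\Big),
\]
with $\hat w_i=0$ if an arm is empty. Then $|\hat w_i|\le1$ and $\min_i|\hat w_i|\to1$ in probability. With probability tending to one,
\begin{equation}\label{eq:split}
\sqrt n(\hat\tau-\tau)=\{2+o_p(1)\}\,k^{-1/2}\sum_{i\le n}\hat w_iU_i.
\end{equation}
For $i>m$, put $H_i(\theta)=\sum_{B:\Delta(B)>1}g_B(X_{i,\theta_B})$. Then
\[
k^{-1/2}\sum_{i\le n}\hat w_iU_i=a(\theta)+Z_{\hat w}(\theta)+k^{-1/2}\sum_{i>m}\hat w_i\varepsilon_i,
\]
where
\[
a(\theta)=k^{-1/2}\sum_{i\le m}\hat w_iU_i+\sum_{B:\,\Delta(B)<1}k^{-1/2}\sum_{i>m}\hat w_ig_B(X_{i,\theta_B}).
\]

\textbf{Step 2: the hypotheses of Lemma~\ref{lem:diffuse}.} The law of $H_i(\theta)$ is fixed and has second moment $v=\sum_{B:\Delta(B)>1}v_B$. Lemma~\ref{lem:post}(b) and the triangle inequality give \eqref{eq:diffuse} with $\lambda=O(n^{-1-\eta})$.

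The first term of $a$ does not depend on $\theta$, because $U_1,\dots,U_m$ are fixed by $\D$. Each other nonzero term is a function of one tuple $\theta_B$, which takes at most $s!\,n^{1-\eta}$ values by Lemma~\ref{lem:post}(a). Write $e^{\mathrm ita}$ as the product of the corresponding factors, and round every value of every factor to the nearest $n$th root of unity. The uniform error is $O(1/n)$. The rounded product lies in a nonrandom family of size $\exp\{O(n^{1-\eta}\log n)\}\le e^k$.

\textbf{Step 3: adding the noise.} The errors $(\varepsilon_i)_{i>m}$ are independent of the assignments, the covariates and $\theta$. By the Lindeberg theorem applied conditionally, $k^{-1/2}\sum_{i>m}\hat w_i\varepsilon_i$ is asymptotically $\mathcal N(0,\sigma_\varepsilon^2)$ and asymptotically independent of $a(\theta)+Z_{\hat w}(\theta)$.

Suppose \eqref{eq:split} converges in distribution. Then $a(\theta)+Z_{\hat w}(\theta)$ is tight, and by Lemma~\ref{lem:diffuse} each of its subsequential limits has second moment at least $v$. The limit of \eqref{eq:split} therefore has second moment at least $4(v+\sigma_\varepsilon^2)=V$.
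\end{proof}

\subsection{Proof of Corollaries~\ref{cor:linear} and \ref{cor:set}}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
For $|A|=r$, we have $I_A=-\frac12\log(1-rR^2/s)$. Thus $F$ is a concave function $F(r)$ of $r$ with $F(0)=0$, and only singletons $B$ have $v_B>0$.

If $\kappa\ge\kappa_2$, then $F(s)\le0$. The minimum of $F$ is then attained at $r=s$, so $\Delta(\{j\})=0$. If $\kappa<\kappa_2$, then $F(s)>0$, and concavity gives $F(r)>0$ for all $r\ge1$. This proves (c), and it gives $\Delta(\{j\})=\min\{F(1),F(s)\}$. This minimum exceeds one when $\kappa<\kappa_1$ and is less than one when $\kappa>\kappa_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:set}]
Here $g=g_{\{1,2\}}$ and $I_{\{1\}}=I_{\{2\}}=0$. The values of $F$ are $0,\alpha,\alpha,\delta$, so $\Delta(B)=\delta$ for every nonempty $B$. The claim for \ARML{} follows from Theorem~\ref{thm:main}(a).

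Now consider a set-based design, and choose $\eta>0$ with $2(\delta-\eta)>1$. Apply Proposition~\ref{prop:list}(b) to the singletons of $\hat J$ when $|\hat J|\le n^{\delta-\eta}$, and to the empty list otherwise. With probability tending to one, either $J^*\not\subseteq\hat J$, or $J^*\subseteq\hat J$ and $|\hat J|>n^{\delta-\eta}$.

In the reduction, let $\mathcal C_n$ consist of the first stage and $\theta$. As before, we may assume that $n_1/n\to1/2$ in conditional probability. Passing to a subsequence, we may also assume that the same alternative holds for all $n$. We use the representation \eqref{eq:split}.

Under the first alternative, one of the two influential columns is not used in the remaining assignments. The variables $g(X_{i,\theta})$, $i>m$, are then i.i.d.\ uniform on $\{-\beta,\beta\}$ and independent of the assignments. So $k^{-1/2}\sum_{i>m}\hat w_iU_i$ is asymptotically $\mathcal N(0,\sigma_\varepsilon^2+\beta^2)$ and asymptotically independent of the pilot term. This gives the bound.

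Under the second alternative, let $\Pi$ be uniform on the ordered pairs of distinct elements of $\hat J$, and draw $\theta'\sim\Pi$ independently. By permutation invariance, the joint law of the assignments and $(g(X_{i,\theta}))_{i>m}$ is unchanged when $\theta$ is replaced by $\theta'$. By \eqref{eq:atom}, condition \eqref{eq:diffuse} holds for $H_i(\theta')=g(X_{i,\theta'})$ with
\[
\lambda=\beta^2\Big/\binom{|\hat J|}2=o(1/n).
\]
The function $a$ is the pilot term, which is constant in $\theta'$. Lemma~\ref{lem:diffuse} and Step 3 of the preceding proof again give the bound $4(\sigma_\varepsilon^2+\beta^2)$.
\end{proof}

\end{document}
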